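# Asymptotically normal estimation of the $\mathcal M$-index for tails with unknown oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadena's estimator of the $\mathcal M$-index is asymptotically normal for regularly varying tails in Hall's model with a known scale constant. We extend this result beyond regular variation. The logarithm of the quantile function may contain an unknown almost periodic term, possibly with jumps and with infinitely many frequencies $\lambda$. An estimator that uses no information on this term is asymptotically normal, at the same rate as without it, provided $\sum_\lambda e^{-2\pi|\lambda|/(2\rho+1)}<\infty$, where $\rho$ is the second-order parameter. A second estimator also dispenses with the scale constant. Both rates are optimal, and no estimator attains them if the series diverges.

## 1 Introduction

The heaviness of a tail $\overline F=1-F$ is usually summarized by one exponent $\alpha>0$. Most of the estimation theory assumes that $\overline F$ is regularly varying (RV), that is, $\overline F(tx)/\overline F(x)\to t^{-\alpha}$. Rates are typically derived in Hall's model
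$$\overline F(x)=Cx^{-\alpha}\big(1+o(x^{-\beta})\big),\qquad \rho=\beta/\alpha. \tag{1}$$
In this model Hill's estimator [15] is asymptotically normal with error of order $n^{-\rho/(2\rho+1)}$ [12], which is the minimax order [13, 9]. Later work adapts to an unknown $\rho$ [7, 2, 17] or treats integer-valued data [1], always for RV tails.

The exponent is meaningful more widely. A tail belongs to the class $\mathcal M$ of Cadena and Kratz [4], with $\mathcal M$-index $-\alpha$, when $\log\overline F(x)/\log x\to-\alpha$. This class contains log-periodic tails such as that of the St. Petersburg law (see [16]). In the line of de Haan and Resnick [11], Cadena [3] estimates $\gamma=1/\alpha$ by
$$\frac{\log X_{n-k:n}}{\log(n/k)+\log C}. \tag{2}$$
His main result, Theorem 4 of [3], is asymptotic normality at the rate $\sqrt k\log(n/k)$, for continuous $F$ satisfying (1) with $C$ known (see also Remark 2.2). If $C$ is multiplied by a log-periodic factor, the error of (2) is in general of order $1/\log(n/k)$. The closest work we know outside regular variation is that of Canto e Castro and Dias [5, 6], on Pickands-type statistics for max-semistable models. Those models have a single period.

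We recover the rate $\sqrt k\log(n/k)$, together with asymptotic normality, under an unknown almost periodic oscillation. We also determine exactly for which frequency sets the optimal rate survives. Fix $\rho>0$ and put
$$b=\frac{2\pi}{2\rho+1},\qquad w(t)=e^{t/2}+e^{-\rho t}.$$
For a symmetric set $\Lambda\subset\mathbb R\setminus\{0\}$, the decisive condition is
$$\sum_{\lambda\in\Lambda}e^{-b|\lambda|}<\infty. \tag{B}$$
It enters through the following dichotomy. This is a variant of the classical Müntz–Szász argument, and it is proved in the appendix.

**Theorem 1.**

*(i) If (B) holds, there is a real function $K_0$ with $\int K_0=1$ and $\int K_0(t)e^{i\lambda t}dt=0$ for all $\lambda\in\Lambda$, such that $e^{t/2}K_0(t)$ and $e^{-\rho t}K_0(t)$ are Schwartz functions.*

*(ii) If (B) fails, the functions $1$ and $t$ are limits of real trigonometric polynomials with frequencies in $\Lambda$, for the norm $|g|_w=\big(\int(g^2+g'^2)w^{-2}\big)^{1/2}$.*

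The filter $K_0$ removes the oscillation, but it depends on the unknown $\Lambda$. We therefore fit a filter on one half of the sample and apply it twice to the other half.

Several ingredients are borrowed. Fitted filters and their autoconvolutions come from the denoising theory of Nemirovski and co-authors [14, 18], which treats finitely many frequencies. Kernel weighting of order statistics is due to [8]. The linearization of such statistics [20] and the use of sample splitting [19] are classical. The lower bound starts from a two-point comparison, as in [13].

Section 2 defines the estimators and proves their consistency, their asymptotic normality (Theorem 3, the main result) and their optimality. Section 3 gives examples, and Section 4 concludes.

## 2 Main results

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$. We assume that they are bounded away from zero; replacing $X_i$ by $\max(X_i,1)$ does not alter the tail. Put
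$$Q(t)=\log F^{\leftarrow}(1-e^{-t}),\qquad t>0.$$
This function is nondecreasing and left-continuous. We may write $\log X_i=Q(E_i)$ with independent standard exponential variables $E_i$.

Let $AP(\Lambda)$ be the closure of the real trigonometric polynomials with frequencies in $\Lambda$ for Stepanov's norm $|q|_{\rm St}=\sup_t\int_t^{t+1}|q|$. Our hypothesis is that, for some $\gamma,C>0$,
$$Q(t)=\gamma(t+\log C)+q(t)+r(t),\qquad q\in AP(\Lambda),\qquad \int_t^{t+1}|r|=o(e^{-\rho t})\quad(t\to\infty). \tag{H}$$
Model (1) is covered with $q=0$ (see Section 3). No continuity of $F$ is assumed.

Let $\mathcal F_A$ consist of the $F$ satisfying (H) with
$$\gamma\le A,\quad|\log C|\le A,\quad Q\ge-A,\quad|q|_{\rm St}\le A,\quad\int_t^{t+1}|r|\le Ae^{-\rho t}\ \ (t>0).$$
Every $F$ satisfying (H) lies in some $\mathcal F_A$. We consider integers $k=k(n)$ with
$$k\to\infty,\qquad k=O\big(n^{2\rho/(2\rho+1)}\big). \tag{k}$$
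The letter $c$ denotes constants depending only on $A$, $\rho$, $\Lambda$ and the bound in (k), unless further dependence is indicated.

Since $\int_{t-1}^tQ\le Q(t)\le\int_t^{t+1}Q$ for $t\ge1$, we have
$$|Q(t)-\gamma t|\le c,\qquad dQ\big([t,t+1)\big)\le c\qquad(t>0), \tag{3}$$
where $dQ$ is the Stieltjes measure on $(0,\infty)$. In particular $\overline F\in\mathcal M$, with $\mathcal M$-index $-1/\gamma$.

For $t\le0$ we set $Q(t)=0$ and define $r(t)$ by the identity in (H). Then $\int_t^{t+1}|r|\le ce^{-\rho t}$ for all real $t$.

### 2.1 Defining the estimators

Put $t_n=\log(n/k)$ and $m=\lfloor n/2\rfloor$. Write
$$f^\circ(u)=f(t_n+u),\qquad (K\star f)(u)=\int K(s)f(u+s)\,ds.$$
With $*$ denoting ordinary convolution, $\int(K_1*K_2)f=\int K_1\,(K_2\star f)$.

Let $\widehat Q_1$ and $\widehat Q_2$ be the empirical versions of $Q$ computed from $X_1,\dots,X_m$ and from $X_{m+1},\dots,X_{2m}$. Each equals $\log X_{m-\lfloor me^{-t}\rfloor:m}$ for $t>0$, in terms of the order statistics of its own half, and equals $0$ for $t\le0$.

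With $w_j(t)=(1+t^2)^{j/2}w(t)$, define
$$\|K\|^2=\int(K^2+K'^2+K''^2)\,w_4^2,\qquad \|f\|_*^2=\int f^2w_3^{-2}.$$
Let $\mathcal D(K)$ be the $\|\cdot\|_*$-distance from $K\star\widehat Q_1^\circ$ to the affine functions. The fitted filter is
$$\widehat K=\operatorname{argmin}\Big\{k\,\mathcal D(K)^2+\|K\|^2:\ \|K\|<\infty,\ \int K=1\Big\}.$$
This is a ridge regression in a Hilbert space. Its solution is unique and depends continuously on the first half of the sample.

With $G=\widehat K*\widehat K$, our estimators are
$$\hat\gamma=\frac{\int G\,\widehat Q_2^\circ}{L_n},\quad L_n=\log(n/k)+\log C+\int uG(u)\,du,\qquad\qquad \tilde\gamma=-\int G'\,\widehat Q_2^\circ .$$
Both are weighted sums of logarithms of order statistics. Taking the Dirac mass at $0$ for $G$, and using the whole sample, turns $\hat\gamma$ into (2). Neither estimator uses $q$ or $\Lambda$, and $\tilde\gamma$ does not use $C$.

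For a weight $\kappa$, the variance will be estimated by
$$\hat s(\kappa)^2=\frac km\int_0^\infty e^t\Big(\int_{[t,\infty)}\kappa(y-t_n)\,d\widehat Q_2(y)\Big)^2dt .$$
We write $s_n(\kappa)^2$ for the same expression with $Q$ in place of $\widehat Q_2$.

Put $\Delta=\widehat Q_2-Q$. Since $\int G=1$, (H) gives
$$L_n(\hat\gamma-\gamma)=\int G\,(q+r+\Delta)^\circ,\qquad \tilde\gamma-\gamma=-\int G'\,(q+r+\Delta)^\circ. \tag{4}$$

Some elementary bounds will be used repeatedly. From $w(s+t)\le w(s)w(t)$ we get $w_2(s+t)\le2w_2(s)w_2(t)$ and $w_4^{-1}*w_4^{-1}\le cw_4^{-1}$. Together with Sobolev's inequality on unit intervals, this gives
$$|K|+|K'|\le \frac{c\|K\|}{w_4},\qquad |(K*K)^{(j)}|\le\frac{c\|K\|^2}{w_4}\quad(j=0,1,2). \tag{5}$$
Moreover,
$$\sup|\phi\star q|\le|q|_{\rm St}\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|\phi|. \tag{6}$$
Finally, $e^{-\rho t_n}\le ck^{-1/2}$ by (k). Hence
$$\int|r^\circ|/w_2\le ck^{-1/2},\quad\text{and for fixed }F,\quad\int|r^\circ|/w_2=o(k^{-1/2}), \tag{7}$$
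the second statement by dominated convergence.

### 2.2 Consistency of the new estimators

We need two lemmas.

**Lemma 2.1.** *For all real $a$, $\ \mathbb E\int_a^{a+1}|\Delta|\le c\,m^{-1/2}e^{a/2}$. Consequently $\mathbb E\int|\Delta^\circ|/w_2\le ck^{-1/2}$. The same holds for $\widehat Q_1-Q$.*

*Proof.* It suffices to take $a\ge0$. Let $S(y)$ be the proportion of the $E_i$ in the second half that exceed $y$. For $t>0$,
$$\Delta(t)=\int\big(1\{S(y)>e^{-t}\}-1\{e^{-y}>e^{-t}\}\big)\,dQ(y). \tag{8}$$
Let $\psi(x)$ be the length of $\{t\in[a,a+1]:e^{-t}<x\}$. This function takes values in $[0,1]$, has Lipschitz constant $e^{a+1}$, and equals $1$ for $x\ge e^{-a}$. Treating the cases $x\le2e^{-a}$ and $x>2e^{-a}$ separately gives
$$|\psi(x')-\psi(x)|\le\frac{2e\,|x'-x|}{\max(x,e^{-a})}.$$
Since $\mathbb E|S(y)-e^{-y}|\le m^{-1/2}e^{-y/2}$,
$$\mathbb E\int_a^{a+1}|\Delta|\le\int\mathbb E|\psi(S(y))-\psi(e^{-y})|\,dQ(y)\le 2e\,m^{-1/2}e^{a/2}\int e^{-|y-a|/2}dQ(y).$$
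The last integral is bounded by (3). ∎

Let $\mathcal K_n(M)$ be the set of $K$ such that
$$\int K=1,\qquad\|K\|\le M,\qquad\|K\star q^\circ\|_*\le Mk^{-1/2}.$$

**Lemma 2.2.** *Under (B) and (k),*
$$\lim_{M\to\infty}\ \sup_n\ \sup_{F\in\mathcal F_A}\mathbb P\big(\widehat K\notin\mathcal K_n(M)\big)=0.$$

*Proof.* Put $D=\widehat Q_1-Q+r$, $N=\int|D^\circ|/w_2$ and $\nu=1+\sqrt kN$. By Lemma 2.1 and (7), $\mathbb E\nu\le c$. By (5) and the inequality for $w_2$,
$$|K\star D^\circ|\le c\|K\|N\,w_2,\qquad\text{so}\qquad\|K\star D^\circ\|_*\le c\|K\|N.$$
Filters map affine functions to affine functions. Hence $\mathcal D(K)$ differs by at most $c\|K\|N$ from the distance of $K\star q^\circ$ to the affine functions.

The filter $K_0$ of Theorem 1 and its derivative annihilate all trigonometric polynomials with frequencies in $\Lambda$. By (6), $K_0\star q=K_0'\star q=0$, and so $\mathcal D(K_0)\le cN$. Comparing $\widehat K$ with $K_0$ yields
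$$k\mathcal D(\widehat K)^2+\|\widehat K\|^2\le c\nu^2.$$
Thus $\|\widehat K\|\le c\nu$, and there is an affine function $\ell(u)=a+a'u$ with $\|\widehat K\star q^\circ-\ell\|_*\le c\nu^2k^{-1/2}$.

For $j=0,1$ we have $\int K_0^{(j)}(\widehat K\star q^\circ)=\int\widehat K\,(K_0^{(j)}\star q^\circ)=0$. The Cauchy–Schwarz inequality then gives $|\int K_0^{(j)}\ell|\le c\nu^2k^{-1/2}$. These two integrals are $a+a'\int uK_0$ and $-a'$. Hence $|a|+|a'|\le c\nu^2k^{-1/2}$, and therefore $\|\widehat K\star q^\circ\|_*\le c\nu^2k^{-1/2}$. Markov's inequality for $\nu$ finishes the proof. ∎

**Theorem 2 (Uniform rate of consistency).** *Under (B) and (k), for every $A$,*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F_A}\mathbb P\Big(\sqrt k\log(n/k)\,|\hat\gamma-\gamma|+\sqrt k\,|\tilde\gamma-\gamma|>x\Big)=0 .$$

*Proof.* Suppose $\widehat K\in\mathcal K_n(M)$. For $j=0,1$,
$$\Big|\int G^{(j)}q^\circ\Big|=\Big|\int\widehat K^{(j)}(\widehat K\star q^\circ)\Big|\le M^2k^{-1/2}.$$
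By (5), the other terms in (4) are at most $cM^2\int(|r^\circ|+|\Delta^\circ|)/w_2$. The mean of this bound is at most $cM^2k^{-1/2}$. Also $|L_n-\log(n/k)|\le A+cM^2$. Now apply Lemma 2.2. ∎

### 2.3 Asymptotic normality

In this subsection $F$ is fixed and satisfies (H), and (k) holds. The preceding proof bounds the effect of $q$ by the order of the sampling error, which is not enough for a limit theorem. The next lemma shows that this effect is in fact negligible, because the filter is applied twice.

**Lemma 2.3.** *Let $K_n\in\mathcal K_n(M)$ be deterministic. For $j=0,1$,*
$$\sup|K_n^{(j)}\star q|\to0\qquad\text{and}\qquad\int(K_n*K_n)^{(j)}q^\circ=o(k^{-1/2}).$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which the claims hold. By (5) and the Arzelà–Ascoli theorem, we may assume that $K_n\to K$ and $K_n'\to K'$ locally uniformly, all these functions being dominated by $cM/w_4$. Dominated convergence and (6) give
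$$\sup|(K_n-K)^{(j)}\star q|\to0,\qquad\int\big((K_n-K)^{(j)}\big)^2w_3^2\to0. \tag{9}$$

Put $h=K\star q$. By (9) and the definition of $\mathcal K_n(M)$, we have $\|h(t_n+\cdot)\|_*\to0$. By (6), $h$ is a uniform limit of trigonometric polynomials, so its translates are relatively compact for uniform convergence on $\mathbb R$. A subsequence of $h(t_n+\cdot)$ therefore converges uniformly, and its limit must be $0$. Translation preserves the supremum norm, so $h\equiv0$.

Next, $K'\star q=-h'=0$. Indeed, the identity $K'\star q=-(K\star q)'$ holds for trigonometric polynomials and passes to the limit by (6). The first claim now follows from (9).

For the second claim, write
$$\int(K_n*K_n)^{(j)}q^\circ=\int(K_n-K)^{(j)}\,(K_n\star q^\circ)+\int K_n\,(K^{(j)}\star q^\circ).$$
The last integral vanishes. The first integral on the right is $o(1)\cdot Mk^{-1/2}$, by (9) and the Cauchy–Schwarz inequality. ∎

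For a weight $\kappa_n$ and $u>-t_n$, put $\Gamma_n(u)=\int_{[t_n+u,\infty)}\kappa_n(y-t_n)\,dQ(y)$. Then
$$s_n(\kappa_n)^2=\frac nm\int_{-t_n}^\infty e^u\,\Gamma_n(u)^2\,du. \tag{10}$$

**Lemma 2.4.** *Let $\kappa_n$ be deterministic $C^1$ functions with $|\kappa_n|+|\kappa_n'|\le M/w_4$. Then $s_n(\kappa_n)\le cM$ and $\hat s(\kappa_n)-s_n(\kappa_n)\overset{P}{\to}0$. If moreover $\liminf s_n(\kappa_n)>0$, then*
$$\frac{\sqrt k}{s_n(\kappa_n)}\int\kappa_n\Delta^\circ\overset{d}{\to}\mathcal N(0,1).$$

*Proof.* Let $V(u)=1$ for $u\le0$ and $V(u)=e^{-u/2}(1+u^2)^{-2}$ for $u>0$. By (3), $|\Gamma_n|\le cMV$. Since $\int e^uV^2<\infty$, the first claim follows.

*Normality.* Suppose first that all the $\kappa_n$ vanish outside $[-R,R]$, and let $t_n>R$. Put $J(x)=\int_{-\log x}^\infty\kappa_n(t-t_n)\,dt$. By (8),
$$\int\kappa_n\Delta^\circ=\int\big(J(S(y))-J(e^{-y})\big)\,dQ(y).$$
The function $J$ is bounded, is constant on $[e^{R-t_n},\infty)$, and satisfies $|J''|\le c_{R,M}e^{2t_n}$. Treating the cases $x\le2e^{R-t_n}$ and $x>2e^{R-t_n}$ separately gives
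$$|J(x')-J(x)-J'(x)(x'-x)|\le c_{R,M}\frac{(x'-x)^2}{\max(x,e^{-t_n})^2}.$$
Linearizing $J$ at $e^{-y}$ therefore causes an error whose mean absolute value is at most
$$c_{R,M}\,\frac{e^{t_n}}m\int e^{-|y-t_n|}dQ(y)=O(1/k).$$
The linear term is the average, over the second half, of the i.i.d. centered variables
$$\xi_i=\int e^y\kappa_n(y-t_n)\big(1\{E_i>y\}-e^{-y}\big)\,dQ(y).$$
The covariance of $e^y1\{E_i>y\}$ and $e^{y'}1\{E_i>y'\}$ is $\int_0^{\min(y,y')}e^tdt$. So this average has variance $s_n(\kappa_n)^2/k$. Since $\sqrt k\,|\xi_i|/m=O(k^{-1/2})$, Lindeberg's theorem applies.

In general, use a smooth cutoff to split $\kappa_n$ into a part supported in $[-R,R]$ and a part $\kappa_n^R$ supported in $\{|u|\ge R-1\}$. As $R\to\infty$, we have $\sqrt k\,\mathbb E|\int\kappa_n^R\Delta^\circ|\to0$ by Lemma 2.1. We also have $s_n(\kappa_n^R)\to0$, by (10) and dominated convergence. Both limits are uniform in $n$. Since $s_n$ is a seminorm, the general case follows.

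*Variance estimation.* By Lemma 2.1, $\int_0^{\log m+3}|\Delta|=O_P(1)$. By monotonicity and (3), $\widehat Q_2(t)-\gamma t$ is then $O_P(1)$ uniformly on $(0,\log m+2]$. The measure $d\widehat Q_2$ is carried by $(0,\log m]$, so its mass on unit intervals is uniformly $O_P(1)$. Hence the empirical version $\widehat\Gamma_n$ of $\Gamma_n$ satisfies $|\widehat\Gamma_n|\le O_P(1)V$.

Integration by parts gives
$$\widehat\Gamma_n(u)-\Gamma_n(u)=-\kappa_n(u)\Delta^\circ(u)-\int_u^\infty\kappa_n'\Delta^\circ.$$
By Lemma 2.1, $\int_{-R}^R|\widehat\Gamma_n-\Gamma_n|\overset{P}{\to}0$ for each $R$. Together with the domination by $V$, this gives $\int e^u(\widehat\Gamma_n-\Gamma_n)^2\overset{P}{\to}0$. The claim follows from (10). ∎

**Lemma 2.5.** *Let $K_n\in\mathcal K_n(M)$ be deterministic, and let $\kappa_n=(-1)^j(K_n*K_n)^{(j)}$ with $j=0$ or $j=1$. Then $\liminf s_n(\kappa_n)$ is bounded below by a positive constant depending only on $M$ and $F$.*

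*Proof.* Put $\phi(u)=(u+R)\kappa_n(u)$. By Fubini's theorem, (3) and (5), for $t_n>R$,
$$\int_{-R}^\infty\Gamma_n=\int\phi(y-t_n)\,dQ(y)+O(e^{-\rho R}),$$
where the implied constant does not depend on $R$ or $n$. For fixed $R$, integration by parts and (7) give
$$\int\phi(y-t_n)\,dQ(y)=\gamma\int\phi-\int\phi'q^\circ+o(1).$$

Now $\phi'=\kappa_n+R\kappa_n'+u\kappa_n'$, and $u(f*g)=(uf)*g+f*(ug)$. So $\phi'$ is a sum of convolutions of $K_n$ or $K_n'$ with functions bounded in $L^1$. By the first part of Lemma 2.3, $\int\phi'q^\circ\to0$.

Finally, $\int\phi\ge R-cM^2$ if $j=0$, and $\int\phi=1$ if $j=1$. Hence there is an $R$, depending only on $M$ and $F$, such that $\int_{-R}^\infty\Gamma_n\ge\gamma/2$ for large $n$. By the Cauchy–Schwarz inequality and (10), $s_n(\kappa_n)^2\ge e^{-R}\gamma^2/4$. ∎

We can now prove the main result.

**Theorem 3 (Asymptotic normality).** *Assume (H), (B) and (k). Then*
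$$\frac{\sqrt k\,\big(\log(n/k)+\log C\big)}{\hat s(G)}\,(\hat\gamma-\gamma)\overset{d}{\to}\mathcal N(0,1),\qquad\qquad\frac{\sqrt k}{\hat s(G')}\,(\tilde\gamma-\gamma)\overset{d}{\to}\mathcal N(0,1).$$
*The variables $\hat s(G)$ and $\hat s(G')$, and their reciprocals, are bounded in probability.*

*Proof.* Fix $M\ge\|K_0\|$, so that $\mathcal K_n(M)$ is not empty. Replace $\widehat K$ for the moment by a deterministic sequence $K_n\in\mathcal K_n(M)$.

In (4), the terms containing $q$ are $o(k^{-1/2})$ by Lemma 2.3. The terms containing $r$ are $o(k^{-1/2})$ by (5) and (7). Lemmas 2.4 and 2.5 apply to the terms containing $\Delta$, and $L_n/(\log(n/k)+\log C)\to1$. This proves both limits. It also shows that, with probability tending to one, $\hat s(G)$ and $\hat s(G')$ lie in a compact subinterval of $(0,\infty)$ depending only on $M$ and $F$.

The sequence $K_n$ was arbitrary, so these statements hold uniformly over $\mathcal K_n(M)$. The filter $\widehat K$ is independent of the second half of the sample. We may therefore condition on it and let $n\to\infty$. Letting $M\to\infty$ and using Lemma 2.2 completes the proof. ∎

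**Remark 2.1.** The theorem gives asymptotic confidence intervals for $\gamma$, and hence for $\alpha$, without identifying any frequency. It remains valid if the estimators are built with a smaller value of $\rho$ and (k) is adjusted accordingly, because (H) and (B) then still hold.

### 2.4 Optimality

Take $k\asymp n^{2\rho/(2\rho+1)}$. Then the errors in Theorem 3 are of order
$$\delta_n=\begin{cases}n^{-\rho/(2\rho+1)}/\log n&\text{if $C$ is given,}\\ n^{-\rho/(2\rho+1)}&\text{if it is not.}\end{cases}$$
Neither these rates nor condition (B) can be improved, even if only convergence at each fixed $F$ is required.

**Theorem 4 (Optimality of the rates and necessity of (B)).** *Let $d_n>0$, and suppose that one of the following holds:*

*(a) $d_n=o(\delta_n)$;*

*(b) $d_n=\delta_n$ and $\Lambda$ violates (B).*

*Then for every sequence of estimators $\check\gamma_n$ there is a continuous $F$ satisfying (H), with the given $C$ if there is one, such that $(\check\gamma_n-\gamma)/d_n$ is not bounded in probability. In case (a), $F$ can be chosen to satisfy (1) with $\beta=\alpha\rho$.*

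*Proof.* Put $\epsilon_n=n^{-\rho/(2\rho+1)}$ and $t_n=\log n/(2\rho+1)$. Then $e^{-\rho t_n}=\epsilon_n$ and $ne^{-t_n}\epsilon_n^2=1$. Let $Q_0(t)=t+\log C$, taking $C=1$ if $C$ is not given. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

*Step 1: the perturbations.* For $j\ge1$ and a real trigonometric polynomial $P$ with frequencies in $\Lambda$, put
$$g(u)=\begin{cases}u+(t_n+\log C)(1-P(u))&\text{if $C$ is given,}\\u-P(u)&\text{if it is not,}\end{cases}\qquad f_j(t)=3jd_n\,(\chi g)(t-t_n).$$
Let $\eta_j=3jd_n|g|_w/\epsilon_n$. In case (a) take $P=0$; then $\eta_j\to0$ as $n\to\infty$. In case (b), $\limsup_n\eta_j$ is at most $3j|1-P|_w$ if $C$ is given, and at most $3j|u-P|_w$ if it is not. By Theorem 1(ii), these bounds can be made arbitrarily small.

In both cases we can thus choose $P$ so that $\eta_j\le\eta\,2^{-j}$ for all large $n$. Here $\eta>0$ is a small constant, fixed in Step 2.

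Write $f_j=\ell_j+q_j+r_j$, with the following three terms:

- $\ell_j(t)$ is $3jd_n(t+\log C)$ if $C$ is given, and $3jd_n(t-t_n)$ if it is not;
- $q_j$ is a multiple of $P(\cdot-t_n)$;
- $r_j(t)=-3jd_n\big((1-\chi)g\big)(t-t_n)$, which vanishes for $t\ge t_n+1$.

By Sobolev's inequality, $|g|\le c|g|_w\,w$. Also $w(u)\le ce^{-\rho u}$ for $u\le1$, and $w(u)\le2e^{u/2}$ for $u\ge0$. Hence
$$|r_j(t)|\le c\eta_je^{-\rho t},\qquad n\int(f_j^2+f_j'^2)e^{-t}dt\le c\eta_j^2. \tag{11}$$

For fixed $j$ and $P$, the quantities $3jd_nt_n$, $\sup|q_j|$ and $\sup(|f_j'|+|f_j''|)$ tend to $0$ as $n\to\infty$. Choose $n=n_j$ recursively, so large that each of them is at most $2^{-j-2}$, that $\eta_j\le\eta2^{-j}$, and that
$$3(j+1)d_{n_{j+1}}\le d_{n_j}/2,\qquad n_je^{-t_{n_{j+1}}}\le1/20. \tag{12}$$

*Step 2: two-point comparisons.* We define $Q_j$ recursively as either $Q_{j-1}$ or $Q_{j-1}+f_j$. Both candidates have first derivative in $[3/4,5/4]$ and second derivative bounded by $1/4$. Therefore $\varphi=Q_{j-1}^{-1}\circ(Q_{j-1}+f_j)$ satisfies
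$$\varphi(0)=0,\qquad\varphi'\ge3/5,\qquad|\varphi'-1|\le c(|f_j|+|f_j'|).$$
Let $E$ be standard exponential. The Kullback–Leibler divergence of the second candidate from the first equals that of $\varphi(E)$ from $E$. After an integration by parts, it is
$$\mathbb E\big[\varphi(E)-E-\log\varphi'(E)\big]=\mathbb E\big[\varphi'(E)-1-\log\varphi'(E)\big]\le\mathbb E\big(\varphi'(E)-1\big)^2.$$
By (11), the divergence between samples of size $n_j$ is at most $1/2$ if $\eta$ is small enough. By Pinsker's inequality, their total variation distance is then at most $1/2$.

The two values of $\gamma$ differ by $3jd_{n_j}$. So for at least one candidate, $|\check\gamma_{n_j}-\gamma|>jd_{n_j}$ has probability at least $1/4$. Take that candidate as $Q_j$, and call its slope $\gamma_j$.

*Step 3: the limit.* Let $Q=\lim Q_j$. The series of the selected $\ell_j$ converges to an affine function, and a given $C$ is preserved. The series of the selected $q_j$ converges uniformly. By (11), the sum of the selected $r_j$ is $o(e^{-\rho t})$, since each term eventually vanishes. Thus (H) holds. In case (a) we have $Q(t)=\gamma(t+\log C)+o(e^{-\rho t})$, which gives (1).

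By (12), $|\gamma-\gamma_j|\le d_{n_j}$. Also $Q=Q_j$ on $(0,t_{n_{j+1}}]$. So the two samples of size $n_j$ built from the same $E_i$ coincide with probability at least $19/20$. Under $Q$ we obtain
$$\mathbb P\big(|\check\gamma_{n_j}-\gamma|>(j-1)d_{n_j}\big)\ge1/5\qquad\text{for every }j.\qquad∎$$

**Remark 2.2.** Theorem 4 of [3] is printed with variance $\alpha^2$, whereas the variance computed in its proof is $\alpha^{-2}$. It is also stated for all $k\to\infty$ with $k/n\to0$, although that proof neglects a remainder $o_P((k/n)^\rho)$. A restriction such as (k) is needed. By part (a) above, no estimator has the rate that the statement would give for $k=\lfloor n/\log n\rfloor$. The rate $n^{-1/2}$ discussed in [3] is likewise unattainable. Knowing $C$ gains exactly one factor $\log n$ over the Hall–Welsh rate.

## 3 Examples

### 3.1 Log-periodic tails

With a single period, the hypothesis can be stated directly on the tail.

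**Corollary 3.1.** *Let $p$ be a bounded, measurable, periodic function with mean zero, and suppose that*
$$\overline F(x)=Cx^{-\alpha}e^{-p(\log x)}\big(1+o(x^{-\beta})\big).$$
*Then Theorem 3 applies with $\gamma=1/\alpha$ and $\rho=\beta/\alpha$, whatever the period and the shape of $p$.*

*Proof.* Let $T$ be a period of $p$. Put $H(y)=-\log\overline F(e^y)$ and $H_0(y)=\alpha y-\log C+p(y)$. The function $H_0$ is nondecreasing, being the limit of $H(y+jT)-\alpha jT$ as $j\to\infty$.

Let $Q_0(t)=\inf\{y:H_0(y)\ge t\}$. Then $q(t)=Q_0(t)-\gamma(t+\log C)$ is bounded and has period $\alpha T$. With $t_0=H_0(0)$, Young's identity for inverse functions reads
$$\int_0^TH_0+\int_{t_0}^{t_0+\alpha T}Q_0=T(t_0+\alpha T).$$
The affine parts of $H_0$ and $Q_0$ account for the whole right side, so $q$ has mean zero. By Fejér's theorem, $q\in AP(\Lambda)$ with $\Lambda=\frac{2\pi}{\alpha T}\mathbb Z\setminus\{0\}$. This set satisfies (B).

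The function $Q$ is the generalized inverse of $H$, and $H-H_0=o(e^{-\beta y})$. Hence there is $\varepsilon=o(e^{-\rho t})$ such that $Q_0(u-\varepsilon)\le Q(u)\le Q_0(u+\varepsilon)$ for $u\in[t,t+1]$. Integrating gives
$$\int_t^{t+1}|Q-Q_0|\le2\varepsilon\big(Q_0(t+1+\varepsilon)-Q_0(t-\varepsilon)\big)=o(e^{-\rho t}).\qquad∎$$

The case $p=0$ is model (1), now without continuity of $F$. The corollary also covers the St. Petersburg tail $2^{-\lfloor\log_2x\rfloor}$. It covers the tail $e^{-\lfloor\log x\rfloor}$ too, which is given in [3] as an example that is not RV. For both tails every $\rho>0$ is admissible.

### 3.2 Several periods and denser frequencies

Finite unions of sets satisfying (B) again satisfy it. So $q$ may be any finite sum of bounded periodic functions with mean zero, with the number of terms and all the periods unknown. An example is $Q(t)=\lceil t\rceil+\lceil\sqrt2\,t\rceil$.

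Much denser frequency sets are allowed. For $\Lambda=\{\pm a\log j:j\ge2\}$ with $a>0$, Theorems 3 and 4 show that the rate $\delta_n$ is attainable if and only if $a>(2\rho+1)/(2\pi)$.

## 4 Conclusions

Asymptotically normal estimation of the $\mathcal M$-index at the optimal rate of Hall's model does not require regular variation. For almost periodic oscillations of the log-quantile function, it is possible exactly when the frequencies satisfy (B). In that case one estimator works for all such frequency sets. A known scale constant improves the rate by a factor $\log n$, and by no more.

The estimators require a lower bound for $\rho$. We have not tried to minimize their asymptotic variance, and we have not studied their behavior in finite samples.

## A Proof of Theorem 1

*Proof of (i).* Define
$$\Pi(z)=\prod_{\lambda\in\Lambda,\ \lambda>0}\frac{\cosh b\lambda-\cos bz}{\cosh b\lambda-\cos b(z+2\rho)}.$$
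By (B), the product converges locally uniformly in the strip $-2\rho<\operatorname{Re}z<1$. It is real on the real axis, vanishes on $i\Lambda$, and satisfies $\Pi(0)>0$.

Each factor is the product, over $\pm\lambda$, of the ratios appearing on the left below. For $z=x+iy$,
$$\left|\frac{\sin\frac b2(z-i\lambda)}{\sin\frac b2(z+2\rho-i\lambda)}\right|^2=1-\frac{\sin b(x+\rho)\,\sin b\rho}{\sin^2\frac b2(x+2\rho)+\sinh^2\frac b2(y-\lambda)}.$$
This is at most $1$ for $x\in[-\rho,1/2]$.

Let $d_0=\frac12\min(\rho,\frac12)$. If $x$ is within distance $d\le d_0$ of $[-\rho,1/2]$, the expression is at most $1+cd\,e^{-b|y-\lambda|}$. By (B), we then have $\log|\Pi(z)|\le cd\,e^{b|y|}$. Cauchy's estimates on discs of radius $d_0e^{-b|y|}$ give
$$|\Pi^{(j)}(x+iy)|\le c_je^{jb|y|}\qquad(-\rho\le x\le1/2).$$

Hence $\Phi(z)=e^{z^2}\Pi(z)/\Pi(0)$ is a Schwartz function of $y$, uniformly for these $x$. Put
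$$K_0(t)=\frac1{2\pi}\int\Phi(x+iy)\,e^{-t(x+iy)}dy.$$
This function is real, and by Cauchy's theorem it does not depend on $x\in[-\rho,1/2]$. Thus $e^{xt}K_0(t)$ is a Schwartz function for each such $x$. Fourier inversion gives $\int K_0(t)e^{i\lambda t}dt=\Phi(i\lambda)$, which equals $1$ at $\lambda=0$ and $0$ on $\Lambda$. ∎

*Proof of (ii).* We use two classical facts [10, Chapters 2 and 11]:

- A function of the Hardy class $H^2$ of a half-plane is of bounded type, that is, a quotient of two bounded analytic functions.
- The zeros $\zeta$ of a nonzero function of bounded type in the upper half-plane satisfy $\sum\operatorname{Im}\zeta/(1+|\zeta|^2)<\infty$.

A linear functional that is continuous for $|\cdot|_w$ has the form $\mathcal L(f)=\int(g_0f+g_1f')$, with $g_0w,\,g_1w\in L^2$. Suppose that $\mathcal L$ annihilates $e^{i\lambda t}$ for all $\lambda\in\Lambda$. Put
$$\Psi(z)=\int(g_0+zg_1)(t)\,e^{zt}dt,\qquad-\rho<\operatorname{Re}z<1/2.$$
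The transforms of $g_0$ and $g_1$ restricted to $t>0$ belong to $H^2(\operatorname{Re}z<1/2)$. Those restricted to $t<0$ belong to $H^2(\operatorname{Re}z>-\rho)$. The function $z$ is also of bounded type in the strip, so $\Psi$ is of bounded type there.

The map $\zeta=e^{ib(z+\rho)}$ sends the strip conformally onto the upper half-plane. It sends the zeros $i\lambda$ to the points $e^{-b\lambda+ib\rho}$. For these points the sum above equals
$$\sin(b\rho)\sum_{\lambda\in\Lambda}\frac1{2\cosh b\lambda}=\infty.$$
Hence $\Psi\equiv0$, and so $\mathcal L(1)=\Psi(0)=0$ and $\mathcal L(t)=\Psi'(0)=0$.

By the Hahn–Banach theorem, $1$ and $t$ lie in the closed span of the functions $e^{i\lambda t}$, $\lambda\in\Lambda$. Since $\Lambda$ is symmetric, taking real parts completes the proof. ∎
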